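# Fitting a Coherent Risk Measure under Distributionally Robust Stochastic Dominance Is Undecidable, Already in Ellsberg's Urn

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distribution is known, Kusuoka's theorem builds every coherent risk measure that respects second-order stochastic dominance from conditional value-at-risk (CVaR). Fitting such a measure to finitely many assessments is then a linear program. We show that neither fact has a counterpart for distributionally robust dominance in Ellsberg's three-color urn. It is undecidable whether finitely many exact assessments of lotteries come from a coherent risk measure that respects this order. Moreover, no o-minimally definable family of such measures generates all of them through mixtures, suprema and limits. Both results also hold for every empirical type-1 Wasserstein ball on a compact convex support of dimension at least two, provided that its radius is positive and that it excludes the point mass at some observation. The main tool is an extension theorem that produces a coherent risk measure from local data that are only pairwise compatible.

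## 1. Introduction

### 1.1 Stochastic dominance

Let $\mathcal P$ be a set of distributions on a space $\Xi$. We work on $\Omega=\Xi\times[0,1)$ and identify $P\in\mathcal P$ with its product with Lebesgue measure, so the second coordinate is an unambiguous lottery. A *loss* is a bounded measurable function on $\Omega$.

**Definition (Distributionally Robust Second-Order Stochastic Dominance, DRSOSD).** For losses $X,Y$, write $X\succeq_{(*)}Y$ if
$$\mathbb E_P[(X-\eta)^+]\le \mathbb E_P[(Y-\eta)^+]\qquad\forall\eta\in\mathbb R,\ \forall P\in\mathcal P .$$

This is the order of [Dentcheva and Ruszczyński 2010], written for losses. [Peng and Delage 2024] argue from axioms that it is the right extension of second-order dominance to an ambiguous distribution. The order leaves many pairs unranked, and we ask which risk measures can complete it.

A real functional $\rho$ on losses is *coherent* if it is monotone, convex, positively homogeneous, and satisfies $\rho(X+a)=\rho(X)+a$ for constants $a$. We consider three classes $\mathcal R^{\rm Lip}\subseteq\mathcal R\subseteq\mathcal R^{\rm law}$ of coherent risk measures:

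- $\rho\in\mathcal R^{\rm law}$ if $\rho(X)=\rho(Y)$ whenever $X$ and $Y$ have the same law under each $P\in\mathcal P$.
- $\rho\in\mathcal R$ if $X\succeq_{(*)}Y$ implies $\rho(X)\le\rho(Y)$.
- $\rho\in\mathcal R^{\rm Lip}$ if $\rho\in\mathcal R$ and $\rho$ is Lipschitz for $\sup_{P\in\mathcal P}\|\cdot\|_{L^2(P)}$.

### 1.2 Fitting and worst-case evaluation

Fix a finite partition of $\Xi$ into cells. A *step loss* is constant on each product of a cell with an interval from some finite partition of $[0,1)$. It is *rational* if its values and the endpoints of the intervals are rational. For a class $\mathcal C$ of risk measures, consider two problems whose inputs are rational step losses and rational numbers:

$$\text{[FIT]}\qquad\text{decide whether some }\rho\in\mathcal C\text{ satisfies }\rho(X_l)=a_l,\quad l=1,\dots,N;$$

$$\text{[WCR]}\qquad\text{compute }\ \sup\{\rho(Y):\rho\in\mathcal C,\ \rho(X_l)\le\rho(X'_l),\ l=1,\dots,N\}.$$

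The second is the worst-case risk used in preference robust optimization.

**Proposition 1 (Known Distribution).** *If $\mathcal P=\{P\}$, the cells have rational probabilities and $\mathcal C=\mathcal R$, then [FIT] is a linear feasibility problem.*

*Proof.* Here $\mathcal R$ consists of the suprema of mixtures of $\mathrm{CVaR}_\alpha$, with tail probability $\alpha\in(0,1]$ [Kusuoka 2001; Jouini et al. 2006]. The vector $(\mathrm{CVaR}_\alpha(X_l))_l$ is piecewise affine in $1/\alpha$, with explicit breakpoints, and is constant for small $\alpha$. Its values therefore span an explicit polytope. A fit exists exactly when, for each $l$, this polytope contains a vector $k\le a$ with $k_l=a_l$. ∎

### 1.3 Main results

We study two ambiguity sets.

- **Assumption E (Ellsberg's Urn).** $\Xi=\{\mathsf r,\mathsf b,\mathsf y\}$ and $\mathcal P=\{P:P(\mathsf r)=p\}$ for a rational $p\in(0,1)$. The cells are the three colors. The urn of [Ellsberg 1961] has $p=1/3$.
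- **Assumption W (Wasserstein Ball).** $\Xi$ is a compact convex set of dimension at least two in a finite-dimensional normed space. $\mathcal P$ is the closed type-1 Wasserstein ball of radius $\epsilon$ around the empirical distribution of $\hat\xi_1,\dots,\hat\xi_M\in\Xi$, where
$$0<\epsilon<\bar\epsilon:=\max_{k}\frac1M\sum_{i=1}^M\|\hat\xi_i-\hat\xi_k\|.$$
The cells are four sets that depend only on the ball and are constructed in Section 4.

Put $\mathcal R^{\max}=\mathcal R^{\rm law}$ under Assumption E and $\mathcal R^{\max}=\mathcal R$ under Assumption W.

**Theorem 1 (Undecidability).** *Fix an ambiguity set satisfying Assumption E or W, and a class $\mathcal C$ with $\mathcal R^{\rm Lip}\subseteq\mathcal C\subseteq\mathcal R^{\max}$.*

*(a) [FIT] is undecidable, even when all assessments but one are fixed.*

*(b) There is a fixed loss $Y$ for which no algorithm distinguishes the feasible instances of [WCR] of value $0$ from those of value at least $1$.*

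Kusuoka's theorem generates all of $\mathcal R$ from a one-parameter family of its members. Under ambiguity, one might hope to do the same with richer building blocks. For $\mathcal G\subseteq\mathcal R^{\max}$, let $\langle\mathcal G\rangle$ be the smallest class that contains $\mathcal G$ and is closed under convex combinations, finite maxima and pointwise limits of nets. It contains every supremum of mixtures of members of $\mathcal G$, and it is contained in $\mathcal R^{\max}$.

**Definition (Tame Family).** $\mathcal G$ is *tame* if, for every finite-dimensional space $E$ of step losses and every $N$, the set
$$\{(X_1,\dots,X_N,\rho(X_1),\dots,\rho(X_N)):X_l\in E,\ \rho\in\mathcal G\}$$
is definable in some o-minimal expansion of the real field.

By [Wilkie 1996], this covers any family given on each $E$ by a formula with finitely many real parameters, using arithmetic, $\exp$, $\log$ and finite-dimensional optimization. The usual formulas for CVaR, expectiles, higher-moment risk measures and entropic value-at-risk are of this kind.

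**Theorem 2 (No Kusuoka-Type Representation).** *Under Assumption E or W, there is a $\rho^*\in\mathcal R^{\rm Lip}$ that lies outside $\langle\mathcal G\rangle$ for every tame $\mathcal G\subseteq\mathcal R^{\max}$.*

### 1.4 Relevant studies

- [Peng and Delage 2024] and [Mei et al. 2022] optimize under DRSOSD constraints with Wasserstein ambiguity. Our results concern the risk measures compatible with that order, and do not affect their algorithms.
- [Wang and Ziegel 2021] is the closest work. It introduces $\mathcal R^{\rm law}$ as the class of scenario-based coherent risk measures, and proves a Kusuoka representation for finitely many mutually singular scenarios. For overlapping scenarios it gives a sufficient construction but no characterization. Theorem 2 excludes every tame family of building blocks, already for two overlapping scenarios.
- [Delage et al. 2019], [Fadina et al. 2024] and [Shen et al. 2024] obtain representations under other axioms for ambiguity.
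- [Armbruster and Delage 2015] and [Delage and Li 2018] develop preference robust optimization for a known distribution.
- Undecidability for products of matrices is classical [Paz 1971; Blondel and Tsitsiklis 2000; Blondel and Canterini 2003]. So is the encoding of polynomials used in Section 5 [Turakainen 1969; Salomaa and Soittola 1978]. The distinction between local and global compatibility goes back to [Vorob'ev 1962]. The new step is to realize these phenomena with risk measures on a fixed ambiguity set.

### 1.5 Outline

In the urn, the laws of a loss under the two extreme models must share mass $p$. The possible pairs of laws thus contain a union of convex pieces, one for each choice of the shared outcomes. A risk measure must be convex on each piece, and its restrictions must agree where pieces meet.

Section 2 shows that local data can be prescribed on the pieces subject only to this agreement. Section 3 arranges the pieces in loops, so that going around a loop multiplies by a matrix. Section 4 embeds the urn in a Wasserstein ball, and Section 5 proves the two theorems.

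## 2. Extension of Local Preferences

Sections 2 and 3 are under Assumption E. Let $P_1$ and $P_2$ be the models with $P_1(\mathsf b)=1-p$ and $P_2(\mathsf y)=1-p$, and write $\mathbb E_i=\mathbb E_{P_i}$. Norms $|\cdot|$ and distances between arrays are Euclidean.

### 2.1 Losses with prescribed ties

Fix integers $n\ge1$ and $\ell\ge3$. Choose an integer $J$ such that $pJ$ is an integer, $pJ\ge(\ell-2)(n+1)$ and $(1-p)J\ge2(n+1)$. Partition $\{1,\dots,J\}$ into

- groups $I_s=\{j(s,0),\dots,j(s,n)\}$, for $s=1,\dots,\ell$;
- a set $I^{=}$ of size $pJ-(\ell-2)(n+1)$;
- a remainder $I^{\ne}$.

For an array $m\in\mathbb R^{2\times J}$, define the linear maps
$$d_j(m)=m_{1j}-m_{2j},\qquad u_s=d_{j(s,0)},\qquad x_s=(d_{j(s,k)}-u_s)_{k=1}^n,\qquad \Lambda(m)=\sum_{i,j}\frac{j\,m_{ij}}{J(J+1)}.$$
For $s\ne t$, put
$$T_{st}=I^=\cup\bigcup_{s'\ne s,t}I_{s'},\qquad L_{st}=\{m:d_j(m)=0\ \ \forall j\in T_{st}\}.$$
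The set $T_{st}$ has exactly $pJ$ elements.

For $m\in L_{st}$, define a step loss $X^{st}_m$ as follows. On red, it takes the tied values $m_{1j}=m_{2j}$, $j\in T_{st}$, on intervals of equal length. On black it takes the values $m_{1j}$, $j\notin T_{st}$, in the same way, and on yellow the values $m_{2j}$, $j\notin T_{st}$. The map $m\mapsto X_m^{st}$ is linear. Under $P_i$, the law of $X^{st}_m$ gives mass $1/J$ to each of $m_{i1},\dots,m_{iJ}$.

Define base points $w^1,\dots,w^\ell$ by
$$w^s_{2j}=3j,\qquad w^s_{1j}=3j+\mathbf 1\{j\in I_s\cup I^{\ne}\}.$$
Then $u_t(w^s)=\mathbf 1\{s=t\}$ and $x_t(w^s)=0$, and the segment $[w^s,w^t]$ lies in $L_{st}$. Let $\Gamma$ be the union of these segments, and $\Delta$ its convex hull.

**Theorem 3 (Pairwise Compatibility Suffices).** *Let $S\subset\mathbb R^n$ be nonempty and compact. For $s\ne t$, let $S_{st}\subseteq S\times S$ be a compact set that projects onto $S$ in each factor, with $S_{ts}$ obtained by swapping the factors. Let $\sigma_{st}$ be its support function.*

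*Then there are $\delta_0>0$, a rational $c>0$ and $\rho\in\mathcal R^{\rm Lip}$ such that*
$$\rho(X^{st}_m)=\Lambda(m)+c\,\sigma_{st}\big(x_s(m),x_t(m)\big)\tag{1}$$
*for all $s\ne t$ and all $m\in L_{st}$ at distance less than $\delta_0$ from $[w^s,w^t]$.*

We patch the support functions together with cutoffs, which destroys convexity. The overlap of $P_1$ and $P_2$ then lets a variance term restore it.

### 2.2 Two estimates

A *frame* $B$ is a pair of measurable partitions $(B_{ij})_{j=1}^J$ of $\Omega$, $i=1,2$, with $P_i(B_{ij})=1/J$. Put $Q(X)=\mathbb E_1X^2+\mathbb E_2X^2$ and
$$m^B_{ij}(X)=J\,\mathbb E_i[X\mathbf 1_{B_{ij}}],$$
$$D^B(X)=\sum_{i,j}\mathbb E_i\big[(X-m^B_{ij}(X))^2\mathbf 1_{B_{ij}}\big]=Q(X)-\frac{|m^B(X)|^2}{J}.$$
For a fixed frame, $m^B$ is linear and $D^B$ is a nonnegative quadratic form.

**Lemma 1 (Overlap).** *There is $\tau\in(0,1/(1000J)]$ such that the following hold for all frames $B$ and losses $X,H$.*

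*(a) If $\operatorname{dist}(m^B(X),\Delta)+D^B(X)\le\tau$, then $\operatorname{dist}(m^B(X),\Gamma)<1/400$.*

*(b) Suppose that $D^B(X)\le\tau$ and that $m^B(X)$ is within $1/200$ of $(1-\theta)w^s+\theta w^t$, where $s\neq t$ and $\theta\in[0.08,0.92]$. Then*
$$|d_j(m^B(H))|\le64J\sqrt{D^B(X)D^B(H)}\qquad\forall j\in T_{st}.$$

*Proof.* The two models agree on red. Let $\pi_{jk}$ be the probability that they give to the red part of $B_{1j}\cap B_{2k}$. With $m=m^B(X)$,
$$\pi_{jk}\le\frac1J,\qquad\sum_{j,k}\pi_{jk}=p,\qquad\sum_{j,k}\pi_{jk}(m_{1j}-m_{2k})^2\le2D^B(X).\tag{2}$$
The last bound follows from $(m_{1j}-m_{2k})^2\le2(X-m_{1j})^2+2(X-m_{2k})^2$.

(a) If no $\tau$ works, compactness gives $m\in\Delta\setminus\Gamma$ and $\pi\ge0$ satisfying (2) with $0$ in place of $D^B(X)$. On $\Delta$ we have $|m_{1j}-m_{2k}|\ge2$ for $j\ne k$. Hence $\pi$ is diagonal, and at least $pJ$ of the $d_j(m)$ vanish.

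On $\Delta$, the gap $d_j$ equals $0$ on $I^=$, $1$ on $I^{\ne}$, and the barycentric coordinate $u_s$ on $I_s$. So at least $\ell-2$ of the $u_s$ vanish. This means $m\in\Gamma$, a contradiction.

(b) We have $|m_{1j}-m_{2k}|\ge0.07$ unless $j=k\in T_{st}$. By (2), all other pairs carry a total mass $\mu\le500D^B(X)\le1/(2J)$. Since $|T_{st}|=pJ$,
$$\sum_{j\in T_{st}}(1/J-\pi_{jj})=\mu .$$
Fix $j\in T_{st}$, and let $G$ be the red part of $B_{1j}\cap B_{2j}$. Then $\pi_{jj}\ge1/(2J)$ and $P_i(B_{ij}\setminus G)\le\mu$. If $\bar H$ is the mean of $H$ on $G$, then
$$\pi_{jj}\big(\bar H-m^B_{ij}(H)\big)=-\mathbb E_i\big[(H-m^B_{ij}(H))\mathbf 1_{B_{ij}\setminus G}\big],\qquad i=1,2.$$
Subtracting and applying Cauchy–Schwarz gives $\pi_{jj}|d_j(m^B(H))|\le\sqrt{2\mu D^B(H)}$, which implies the claim. ∎

A *lower test* for a function of one real variable at a point is a smooth function that equals it there and lies below it nearby.

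**Lemma 2 (Patching).** *Under the hypotheses of Theorem 3, there are a bounded Lipschitz function $\phi$ on $\mathbb R^{2\times J}$ and $\kappa>0$ with the following properties.*

*(a) $\phi=\sigma_{st}(x_s,x_t)$ at the points of $L_{st}$ within $1/400$ of $[w^s,w^t]$.*

*(b) If $\operatorname{dist}(m^B(X),\Delta)+D^B(X)\le\tau$, then for every loss $H$ the function $h\mapsto\phi(m^B(X+hH))$ has a lower test at $0$ whose second derivative at $0$ is at least*
$$-\kappa\big(D^B(H)+D^B(X)\,|m^B(H)|^2\big).$$

*Proof.* Let $U=\{m:\operatorname{dist}(m,\Gamma)<1/200\}$. The open sets $U_s=\{m\in U:u_s>0.4\}$ cover $U$. For $m\in U_s$, a nearest point of $\Gamma$ has the form $(1-\theta)w^s+\theta w^t$ with $t\ne s$, and
$$|1-u_s-u_t|<0.02,\qquad|1-u_s-u_{t'}-\theta|<0.02\quad(t'\ne s,t).\tag{3}$$

Choose a smooth $\chi$ equal to $1$ on $(-\infty,0.1]$ and to $0$ on $[0.2,\infty)$. Let $\mathcal V_s$ be the compact set of tuples $v=(v_1,\dots,v_\ell)$ with $(v_s,v_t)\in S_{st}$ for all $t\ne s$. By the projection hypothesis, every pair in $S_{st}$ extends to such a tuple. On $U_s$, define
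$$\phi_{s,v}=v_s^\top x_s+\sum_{t'\ne s}\chi(1-u_s-u_{t'})\,v_{t'}^\top x_{t'},\qquad\phi_s=\max_{v\in\mathcal V_s}\phi_{s,v}.$$

On $U_s\cap U_t$ we have $\theta>0.39$ in (3). Hence $\phi_s=\sigma_{st}(x_s,x_t)$ there, and by symmetry this also equals $\phi_t$. The $\phi_s$ thus define one locally Lipschitz function on $U$. To obtain $\phi$, multiply it by a smooth function with compact support in $U$ that equals $1$ within $1/400$ of $\Gamma$.

At the points in (a), one of $u_s,u_t$ exceeds $0.4$, we have $\chi(1-u_s-u_t)=1$, and $x_{t'}=0$ for $t'\ne s,t$. This proves (a).

For (b), write $m=m^B(X)$ and $\dot m=m^B(H)$. By Lemma 1(a), $\phi=\phi_s$ near $m$ for some $s$. If $v$ attains the maximum at $m$, then $h\mapsto\phi_{s,v}(m+h\dot m)$ is a lower test.

An index $t'$ contributes to its second derivative only if $1-u_s-u_{t'}\in(0.1,0.2)$. By (3), this forces $t'\ne t$ and $\theta\in(0.08,0.22)$. Then $I_{t'}\subseteq T_{st}$, and Lemma 1(b), applied to $H$ and to $X$ itself, gives
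$$|x_{t'}(\dot m)|\le C\sqrt{D^B(X)D^B(H)},\qquad|x_{t'}(m)|\le C\,D^B(X).$$
The contribution is at most $C'\big(|\dot m|^2|x_{t'}(m)|+|\dot m|\,|x_{t'}(\dot m)|\big)$ in absolute value. The constants $C,C'$ do not depend on $B,X,H$. The inequality of arithmetic and geometric means now gives (b). ∎

### 2.3 Proof of Theorem 3

**Step 1: sorted frames.** Since $P_1$ and $P_2$ are atomless, every loss $X$ has a *sorted* frame, whose cells carry consecutive quantile ranges of $X$ in increasing order. Write $m(X)$ for its array of means.

Put $\Sigma_{ij}(m)=\sum_{k\ge j}m_{ik}$. Then $\Sigma_{ij}(m(X))$ is a positive multiple of a CVaR of $X$ under $P_i$. In particular, it is continuous for the supremum norm, and entrywise
$$\Sigma(m^B(X))\le\Sigma(m(X))\ \text{ for every frame }B,\qquad\Sigma(m(X))\le\Sigma(m(Y))\ \text{ if }X\succeq_{(*)}Y.\tag{4}$$
Note also that $J(J+1)\Lambda=\sum_{i,j}\Sigma_{ij}$.

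**Step 2: a monotone functional.** Put $K=2(3J+2)^2$ and $\mathcal D=\{X\ge0:Q(X)\le K\}$. This set is convex, and $|m^B(X)|^2\le JK$ on it. With $\beta=\sup|\phi|$, define
$$\omega(m)=8JK+1+|m|^2,$$
$$\psi(m,D)=\frac{2\beta+2}{\tau}\big(\operatorname{dist}(m,\Delta)+D\big)-\beta-1,$$
$$F(m,D)=\kappa D\,\omega(m)+\max\{\phi(m),\psi(m,D)\}.$$
For $|m|^2\le JK$ and $0\le Q\le K$, set
$$\Psi(m,Q)=\Lambda(m)+c\,F\big(m,Q-|m|^2/J\big).$$

The function multiplying $c$ is nondecreasing in $Q$, and is Lipschitz in $m$ uniformly in $Q$. If $\Sigma(m')\le\Sigma(m)$, then
$$|m-m'|\le2\sum_{i,j}\Sigma_{ij}(m-m')=2J(J+1)\Lambda(m-m').$$
We can therefore fix a rational $c>0$ so small that $\Psi(m',Q')\le\Psi(m,Q)$ whenever $\Sigma(m')\le\Sigma(m)$ and $Q'\le Q$.

Define $R(X)=\Psi(m(X),Q(X))$ on $\mathcal D$. It is bounded and continuous. It respects DRSOSD by (4), because $Q$ respects DRSOSD on nonnegative losses.

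**Step 3: $R$ is convex.** A continuous function on an interval is convex if, at each interior point, it has a lower test with nonnegative second derivative there. Indeed, if it exceeded a chord, subtracting the chord and adding a small strictly convex quadratic would leave an interior maximum. The lower test at that point rules this out.

So let $X+hH\in\mathcal D$ for all small $|h|$, and let $B$ be a sorted frame for $X$. Write $m_h=m^B(X+hH)$, $D_h=D^B(X+hH)$ and $\dot m=m^B(H)$. By (4),
$$R(X+hH)\ge\Lambda(m_h)+cF(m_h,D_h),$$
with equality at $h=0$. The first term is affine in $h$.

The derivative of $D_h$ at $0$ is at most $2\sqrt{D_0D^B(H)}$ in absolute value. Therefore
$$\begin{aligned}\frac{d^2}{dh^2}\Big|_{h=0}D_h\,\omega(m_h)&\ge2\omega(m_0)D^B(H)-8|m_0||\dot m|\sqrt{D_0D^B(H)}+2D_0|\dot m|^2\\&\ge\big(2\omega(m_0)-16|m_0|^2\big)D^B(H)+D_0|\dot m|^2\\&\ge D^B(H)+D_0|\dot m|^2 .\end{aligned}\tag{5}$$

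There are two cases for the maximum in $F$.

- If $\psi(m_0,D_0)\ge\phi(m_0)$, use a supporting line of the convex function $h\mapsto\psi(m_h,D_h)$ as its lower test.
- Otherwise $\operatorname{dist}(m_0,\Delta)+D_0<\tau$, and we use the lower test of Lemma 2(b).

In both cases, (5) yields a lower test for $R(X+hH)$ with nonnegative second derivative at $0$.

**Step 4: prescribed values.** Put $\delta_0=\min\{1/400,\ \tau/(2\beta+2)\}$, and take $m$ as in the theorem. Its rows are increasing, so $m(X^{st}_m)=m$. Also $X^{st}_m\in\mathcal D$ and $Q(X^{st}_m)=|m|^2/J$. Since $\psi(m,0)\le-\beta$, Lemma 2(a) shows that $R(X^{st}_m)$ equals the right side of (1).

**Step 5: coherence.** Put $\bar R(X)=R(X^+)$ if $X^+\in\mathcal D$, and $\bar R(X)=+\infty$ otherwise. By Steps 2 and 3, $\bar R$ is convex and respects DRSOSD. Define
$$\rho(X)=\inf_{a\in\mathbb R,\ \lambda>0}\Big\{a+\lambda\,\bar R\Big(\frac{X-a}{\lambda}\Big)\Big\}.$$
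The expression in braces is jointly convex. Hence $\rho$ is convex, positively homogeneous and cash additive. It respects DRSOSD, so it is monotone, and it never equals $+\infty$.

Take $X=X^{st}_m$ as in Step 4. That step also applies to $(m-a\mathbf 1)/\lambda$ for $(a,\lambda)$ near $(0,1)$. We have $\Lambda(\mathbf 1)=1$ and $x_s(\mathbf 1)=x_t(\mathbf 1)=0$, and $\sigma_{st}$ is homogeneous. So the expression in braces is constant near $(0,1)$, and by convexity it is minimal there. This proves (1).

A convex function on a vector space that never equals $+\infty$ and is finite at one point is finite everywhere. Thus $\rho\in\mathcal R$. Finally, taking $a=0$ and $\lambda\downarrow\sqrt{Q(X)/K}$ gives $\rho(X)\le C\sqrt{Q(X)}$. By subadditivity, $\rho\in\mathcal R^{\rm Lip}$. ∎

## 3. Exact Encoding Scheme

Let $A_1,\dots,A_q$ be rational $n\times n$ matrices with nonnegative entries and unit row sums. For a word $\mathbf a=a_1\cdots a_k$, possibly empty, put $A_{\mathbf a}=A_{a_1}\cdots A_{a_k}$. Define
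$$V(z)=\sup_{\mathbf a}\ e_1^\top A_{\mathbf a}z .$$
Note that $V(e_1)=1$.

**Proposition 2 (Simulation of Matrix Products).** *Under Assumption E or W, there are finitely many rational step losses $Y_l$, and a rational affine map $Z$ from $\mathbb R^n$ to step losses on a fixed partition, with the following properties. Call $\rho$ admissible if*
$$\rho(Y_l)=0\ \ \forall l\qquad\text{and}\qquad\rho(Z(e_1))=2\rho(Z(e_1/2)).$$

*(a) Every admissible $\rho\in\mathcal R^{\max}$ satisfies, for all words $\mathbf a$ and all $z\in[0,1]^n$,*
$$\rho(Z(z))\ge\rho(Z(e_1))\;e_1^\top A_{\mathbf a}z .$$

*(b) There are an admissible $\rho^*\in\mathcal R^{\rm Lip}$ and a rational $\gamma>0$ with $\rho^*(Z(z))=\gamma V(z)$ on $[0,1]^n$.*

*(c) There is an admissible $\rho^0\in\mathcal R^{\rm Lip}$ with $\rho^0(Z(z))=0$ on $[0,1]^n$.*

*Proof under Assumption E.* Take $\ell=q+2$. On the vertices $1,\dots,\ell$, draw the following labeled arcs:

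- $\ell\to a$, labeled $A_a$, for $a=1,\dots,q$;
- $a\to q+1$, labeled with the identity matrix, for $a=1,\dots,q$;
- $q+1\to\ell$, labeled with the identity matrix.

No two arcs join the same pair of vertices.

*The local data.* Let
$$S=\{v\ge0:v^\top z\le V(z)\ \ \forall z\ge0\}.$$
This compact set contains $0$ and every $A_{\mathbf a}^\top e_1$. Its support function therefore equals $V$ on $\mathbb R^n_+$. Since $V(A_az)\le V(z)$, we also have $A_a^\top S\subseteq S$.

For an arc $s\to t$ with label $A$, set
$$S_{st}=\{(v,v')\in S\times S:v\ge A^\top v'\}.$$
This set contains $(v,0)$ and $(A^\top v,v)$ for each $v\in S$, so it projects onto $S$ in both factors. For pairs not joined by an arc, set $S_{st}=S\times S$. Theorem 3 now provides $\delta_0$, $c$ and a risk measure $\rho^*$.

*The assessments.* Let $\iota_sz$ be the array with $z_k$ in entry $(1,j(s,k))$, $k=1,\dots,n$, and zeros elsewhere. It lies in $L_{st}$ for every $t\ne s$. For each $m\in\bigcup L_{st}$ used below, choose a pair with $m\in L_{st}$ and put $\tilde X_m=X^{st}_m-\Lambda(m)$.

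For a rational $\delta>0$, let the $Y_l$ be the losses $\tilde X_m$ for the following arrays $m$:
$$w^s\quad\text{and}\quad w^s+\delta(w^s-w^t),\qquad s\ne t;\tag{6}$$
$$w^s+\delta(\iota_tAe_k-\iota_se_k),\qquad s\to t\text{ an arc with label }A,\quad 1\le k\le n;\tag{7}$$
$$w^\ell-\delta\iota_\ell e_k,\qquad1\le k\le n.\tag{8}$$
Put $Z(z)=\tilde X_{w^\ell+\delta\iota_\ell z}$, always using the pair $(\ell,1)$. Choose $\delta$ so small that (1) applies to all these arrays, with $z\in[0,1]^n$.

*Proof of (b) and (c).* By (1), $\rho^*$ vanishes on the losses from (6). It vanishes on those from (7) because
$$\max_{(v,v')\in S_{st}}(A^\top v'-v)_k=0,$$
and on those from (8) because $0\in S\subseteq\mathbb R^n_+$. Also $\rho^*(Z(z))=c\delta V(z)$. This proves (b) with $\gamma=c\delta$. For (c), take the mixture of CVaRs $\rho^0(X)=\Lambda(m(X))$.

*Proof of (a).* Let $\rho\in\mathcal R^{\rm law}$ be admissible. The laws of $X^{st}_m$ depend only on $m$. Hence
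$$f(m)=\rho(X^{st}_m)-\Lambda(m)$$
is a well-defined function on $\bigcup L_{st}$, and it is convex on each $L_{st}$.

By (6), $f$ has four zeros on the line through $w^s$ and $w^t$. It therefore vanishes on an open segment containing $[w^s,w^t]$.

For $y\in L_{st}$, the directional derivative $f'(w;y)$ is the same at all points $w$ of this segment. To see this, take two such points $w,w'$, and write $w'=\theta w+(1-\theta)w''$ with $\theta\in(0,1)$ and $w''$ in the segment. Convexity gives $f(w'+\theta hy)\le\theta f(w+hy)$, so $f'(w';y)\le f'(w;y)$. The reverse inequality follows by symmetry.

Define the sublinear functions $\nu_s(z)=f'(w^s;\iota_sz)$. For an arc $s\to t$ with label $A$, and $z\ge0$,
$$\nu_t(Az)=f'(w^s;\iota_tAz)\le\nu_s(z)+\sum_kz_k\,f'(w^s;\iota_tAe_k-\iota_se_k)\le\nu_s(z).$$
The last step uses (7). Following the loop $\ell\to a\to q+1\to\ell$ gives $\nu_\ell(A_az)\le\nu_\ell(z)$. Thus $\nu_\ell(A_{\mathbf a}z)\le\nu_\ell(z)$ for every word.

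By (8), $\nu_\ell(-e_k)\le0$, so $\nu_\ell(y)\ge y_1\nu_\ell(e_1)$ for all $y\ge0$. The last admissibility condition makes $f$ affine between $w^\ell$ and $w^\ell+\delta\iota_\ell e_1$, so $\delta\nu_\ell(e_1)=\rho(Z(e_1))$. Combining these facts,
$$\rho(Z(z))\ge\delta\nu_\ell(z)\ge\delta\nu_\ell(A_{\mathbf a}z)\ge\rho(Z(e_1))\,e_1^\top A_{\mathbf a}z .\qquad∎$$

## 4. Application to Wasserstein Ambiguity

*Proof of Proposition 2 under Assumption W.* We find a finite set that the observations can reach only by spending the entire transport budget. The distributions in the ball that are supported on this set behave like an urn.

**Step 1: the cells.** Suppose that $\hat\xi_1$ attains $\bar\epsilon$. Call an observation *central* if it equals $\hat\xi_1$, and let $p\in(0,1)$ be the fraction of noncentral observations.

Since $\dim\Xi\ge2$, there are two distinct points of $\Xi$ at a common distance $\epsilon_0>0$ from $\hat\xi_1$, with $\epsilon_0$ smaller than $\epsilon$ and than every nonzero $\|\hat\xi_i-\hat\xi_1\|$. Shrink these two points and the noncentral observations toward $\hat\xi_1$ by a factor $\theta\in[0,1]$. Call the two images $b$ and $y$, and call the set of the remaining images $C$.

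Let $c_i$ be the distance from $\hat\xi_i$ to $C\cup\{b,y\}$. The mean of the $c_i$ is continuous in $\theta$. It equals $\bar\epsilon$ at $\theta=0$ and $(1-p)\epsilon_0$ at $\theta=1$. Fix $\theta\in(0,1)$ at which it equals $\epsilon$. The cells are
$$C,\qquad\{b\},\qquad\{y\},\qquad O=\Xi\setminus(C\cup\{b,y\}).$$

A central observation is equally far from $b$ and $y$, and strictly farther from $C$. A noncentral observation at distance $r$ from $\hat\xi_1$ is within $(1-\theta)r$ of $C$. Its distance to each of $b$ and $y$ is at least $r-\theta\epsilon_0$, which is strictly larger.

**Step 2: an error bound.** Take $P\in\mathcal P$ and a transport plan from the empirical distribution to $P$ of cost at most $\epsilon$. Call a move *proper* if it sends a central observation to $\{b,y\}$ or a noncentral one to $C$.

A proper move from $\hat\xi_i$ costs at least $c_i$. Any other move into $C\cup\{b,y\}$ costs at least $c_i+g$, for a fixed $g>0$. A move into $O$ costs at least $c_i-\max_kc_k$. Since the $c_i$ average to $\epsilon$, the moves of the second kind have total mass at most $g^{-1}(\max_kc_k)P(O)$.

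Redirecting all moves that are not proper gives a distribution $P'$ with
$$P'(C)=p,\qquad P'(\{b,y\})=1-p,\qquad\sup_E|P(E)-P'(E)|\le C_1P(O),\tag{9}$$
where $C_1$ does not depend on $P$.

**Step 3: part (a).** Lift a loss $X$ on the urn to a loss $\bar X$ that copies red on $C$, black on $b$ and yellow on $y$, and vanishes on $O$. We use the lifts of $Z$ and of the $Y_l$, and add the two losses $\pm\mathbf 1_O$ to the list of the $Y_l$.

Let $\rho\in\mathcal R$ be admissible. Since $\rho(\pm\mathbf 1_O)=0$, adding a multiple of $\mathbf 1_O$ to a loss does not change its risk. Hence $X\mapsto\rho(\bar X)$ is coherent on the urn. We show that it belongs to the urn's class $\mathcal R^{\rm law}$.

Let $X,X'$ have the same laws under all urn models, with $|X|,|X'|\le L$. The function $(\bar X'-\eta)^+-(\bar X-\eta)^+$ is bounded by $2L$ and has mean zero under $P'$. By (9), its mean under $P$ is at most $4LC_1P(O)$.

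Put $L'=L+4LC_1$. For $\eta<L$, adding $L'\mathbf 1_O$ to $\bar X$ raises $\mathbb E_P[(\bar X-\eta)^+]$ by at least $4LC_1P(O)$. For $\eta\ge L$, we have $(\bar X'-\eta)^+=0$. Hence
$$\bar X'\succeq_{(*)}\bar X+L'\mathbf 1_O,$$
and $\rho(\bar X')\le\rho(\bar X)$. Symmetry gives equality. Part (a) now follows from the urn case.

**Step 4: parts (b) and (c).** Move each noncentral observation to a nearest point $r_i\in C$. Move the central observations either all to $b$ or all to $y$. This gives two distributions $\bar P_1,\bar P_2\in\mathcal P$.

For a loss $X$ on $\Xi\times[0,1)$, let $X^\flat$ be the urn loss that equals $X(b,\cdot)$ on black and $X(y,\cdot)$ on yellow. On red, it places rescaled copies of the $X(r_i,\cdot)$ on $pM$ intervals of equal length. The map $X\mapsto X^\flat$ is linear, and the law of $X^\flat$ under $P_i$ is that of $X$ under $\bar P_i$.

It follows that $X\mapsto\rho^*(X^\flat)$ and $X\mapsto\rho^0(X^\flat)$ belong to $\mathcal R^{\rm Lip}$. They vanish at $\pm\mathbf 1_O$ and take the required values on lifted losses. ∎

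## 5. Undecidability and Non-Representability

### 5.1 Polynomials as matrix products

Fix $q\ge1$ and a degree bound. For $k\in\mathbb N^q$, where $\mathbb N=\{0,1,\dots\}$, let $\mu(k)$ be the row vector of all monomials in $k$ up to that degree, starting with the constant $1$. The binomial formula gives nonnegative integer matrices $T_a$ with $\mu(k+e_a)=\mu(k)T_a$.

Choose a rational $\lambda\in(0,1)$ such that all row sums of the $\lambda T_a$ are at most $1$, and put
$$A_a=\begin{pmatrix}\lambda T_a&\mathbf 1-\lambda T_a\mathbf 1\\0&1\end{pmatrix}.$$
Let $g$ be a polynomial within the degree bound whose coefficient vector $\mathbf g$ has entries in $[-1,1]$. Put $z_g=\frac12\mathbf 1+\frac12(\mathbf g,0)\in[0,1]^n$. If the letter $a$ occurs $k_a$ times in the word $\mathbf a$, then
$$e_1^\top A_{\mathbf a}z_g=\tfrac12+\tfrac12\lambda^{k_1+\dots+k_q}g(k).\tag{10}$$

### 5.2 Proof of Theorem 1

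By the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich 1993], there are $q$ and $d$ for which no algorithm decides whether an integer polynomial $G$ in $q$ variables, of degree at most $d$, has a zero in $\mathbb N^q$.

Build the matrices for degree $2d$ and apply Proposition 2. The resulting $Y_l$, $Z$ and $\gamma$ are fixed rational objects that do not depend on $G$.

Given $G$, let $g$ be $1-2G^2$ divided by its largest absolute coefficient. By (10):

- if $G$ has a zero, then $e_1^\top A_{\mathbf a}z_g>1/2$ for some word $\mathbf a$;
- if $G$ has no zero, then $V(z_g)=1/2$, because the last term in (10) is negative and tends to zero along long words.

(a) Consider the instance
$$\rho(Y_l)=0\ \ \forall l,\qquad\rho(Z(e_1))=\gamma,\qquad\rho(Z(e_1/2))=\gamma/2,\qquad\rho(Z(z_g))=\gamma/2 .$$
Only the last loss depends on $G$, and it is computable from $G$. If $G$ has no zero, then $\rho^*\in\mathcal R^{\rm Lip}$ fits the instance. If $G$ has a zero, Proposition 2(a) shows that no member of $\mathcal R^{\max}$ does.

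(b) Take $Y=Z(e_1)/\gamma$ and impose
$$\rho(Y_l)=\rho(0)\ \ \forall l,\qquad\rho(Z(e_1))=\rho(2Z(e_1/2)),\qquad\rho(2Z(z_g))\le\rho(Z(e_1)),$$
writing each equality as two comparisons. The measure $\rho^0$ is always feasible, and $\rho^0(Y)=0$.

If $G$ has no zero, then $\rho^*$ is feasible and $\rho^*(Y)=1$. If $G$ has a zero, Proposition 2(a) forces $\rho(Z(e_1))\le0$ for every feasible $\rho$, so the value is $0$. ∎

### 5.3 Proof of Theorem 2

Take $q=1$ and degree bound $1$, and let $\rho^*$ be given by Proposition 2. For $\theta\in(0,1)$, let $z^\theta$ encode the polynomial $\theta k-1$. By (10),
$$v(\theta):=2V(z^\theta)-1=\sup_{k\in\mathbb N}\lambda^k(\theta k-1).$$

The function $v$ is positive. On each compact subinterval of $(0,1)$, it is the maximum of finitely many of these affine functions. Each of them is negative near $\theta=0$. Hence the set of points where $v$ is not differentiable is countably infinite. In an o-minimal structure, every definable subset of $\mathbb R$ is a finite union of points and intervals. So $v$ is not definable in any o-minimal expansion of the real field.

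Suppose that $\rho^*\in\langle\mathcal G\rangle$ for a tame $\mathcal G\subseteq\mathcal R^{\max}$. Consider the list formed by the $Y_l$, $Z(e_1)$, $Z(e_1/2)$ and, last, $Z(z^\theta)$. Let $N$ be its length.

Let $K_\theta\subset\mathbb R^N$ be the closed convex hull of the value vectors of the members of $\mathcal G$ on this list. Let $K_\theta^\vee$ be the set of coordinatewise maxima of $N$ points of $K_\theta$. By tameness and Carathéodory's theorem, both sets are definable, jointly with $\theta$, in one o-minimal structure.

We claim that $K^\vee_\theta$ is exactly the set of value vectors of $\langle\mathcal G\rangle$.

- The set $K^\vee_\theta$ is compact. It is closed under maxima, because a maximum of finitely many vectors in $\mathbb R^N$ is the maximum of at most $N$ of them. It is convex, because
$$\alpha\max_ik^i+(1-\alpha)\max_j\tilde k^j=\max_{i,j}\big(\alpha k^i+(1-\alpha)\tilde k^j\big).$$
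So it contains the value vectors of $\langle\mathcal G\rangle$.
- Conversely, coherent measures satisfy $|\rho(X)|\le\sup|X|$. The pointwise closed convex hull of $\mathcal G$ is therefore compact and realizes every point of $K_\theta$. Finite maxima then realize every point of $K_\theta^\vee$.

Now minimize the last coordinate over the points of $K^\vee_\theta$ whose other coordinates are $(0,\dots,0,\gamma,\gamma/2)$. The minimum is a definable function of $\theta$. By Proposition 2(a) it is at least $\gamma V(z^\theta)$, and $\rho^*$ attains this value. Hence $v$ is definable, a contradiction. ∎

## 6. Concluding Remarks

- With a known distribution, CVaR generates all coherent risk measures that respect second-order dominance. With two overlapping models on three states, plus an unambiguous lottery, no tame family of such measures does.
- In the same setting, exact fitting passes from linear programming to undecidability. Requiring Lipschitz continuity does not help. Both conclusions extend to the Wasserstein balls of Assumption W.
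- A preference robust model built on these ambiguity sets must therefore restrict the risk measures or the assessments, or settle for bounds.
- Theorem 1 concerns exact assessments and places no prior bound on the Lipschitz constant. It does not settle the complexity of fitting within a positive tolerance. We also leave open a classification of all ambiguity sets for which [FIT] is decidable.
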